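# Minimax Optimal Sampling and Weighted Least Squares for Operator Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the approximation of an operator between Hilbert spaces, from $M$ evaluations, in a prescribed $N$-dimensional subspace $V$ of a Bochner space. Turnage et al. showed that Christoffel sampling makes weighted least squares stable with probability $1-\epsilon$ when $M\gtrsim N\log(2N/\epsilon)$. We lower this requirement to $M\gtrsim d\log(eN/d)$, where $d\le N$ is the integral of the spectral norm of the pointwise Gram matrix. No better bound in terms of $d$ and $N$ is possible.

We then determine the cost of confidence and of faulty data. If up to $k$ evaluations are arbitrarily corrupted, a nonadaptive method attains, with probability $1-\epsilon$, a relative excess squared error of order
$$\frac dM+\omega\Big(\frac{k+\log(3/\epsilon)}M\Big),$$
provided the second term is small. Here $\omega$ measures how strongly elements of $V$ concentrate on small sets. For each individual block-separable space over a nonatomic measure, this rate is minimax optimal up to absolute constants among all adaptive algorithms.

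## 1 Introduction

In operator learning, each training sample typically costs one PDE solve. It therefore matters how many samples are needed, where they should be placed, and how reliable the resulting surrogate is.

Turnage, Lowery, Jakeman, Morrow, Narayan and Shankar [1] addressed these questions by extending optimal weighted least squares (WLS) [2] to subspaces $V\subset L^2_\rho(\mathcal X;\mathcal Y)$. Their Corollary 3.1 states that the empirical Gram matrix satisfies $\|\mathbf G-\mathbf I\|_2\le\delta$ with probability $1-\epsilon$ if
$$M\ge c_\delta N\log(2N/\epsilon),\qquad c_\delta\asymp\delta^{-2}.\tag{1.1}$$
For block-separable spaces $V=\mathcal Y_h\otimes P$, they replace $N$ by $N_{\rm eff}=\dim P$ [1, Theorem 3.3]. The expected squared error is then near-best, up to an additive term such as $\epsilon\|K\|^2$, where $K$ is the target [1, Theorem 3.4].

Several refinements of (1.1) are available. The generalized Christoffel function of [3] gives $M\gtrsim d\log(2N/\epsilon)$, with $d$ as in (3.1) below. For scalar functions, $O(N)$ samples give near-best error with constant probability or in expectation [4–6], and such designs extend to Hilbert-valued functions [7]. For general $V$, stable designs of size $O(\delta^{-2}N)$ follow from [8, 9]. Iterating Kathuria's signing theorem [10] gives size $O(\delta^{-2}d\log 2r)$, where $r\ge N/d$ is the largest rank of an evaluation map on $V$.

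Less is known about error bounds that hold with high probability. Repeating a constant-probability method multiplies the budget by $\log(1/\epsilon)$ [11]. Rates of the form $(N+\log(1/\epsilon))/M$ are known in passive regression [12, 13], but under moment assumptions on the space and a uniform bound on the conditional second moment of the residual.

We assume only square integrability and make the following contributions:

- We give a sequential sampling rule that is stable for $M\gtrsim\delta^{-2}d\log(eN/d)$. Up to constants, this is at most each of the stability bounds above. The expected WLS error factor is $1+O(d/M)$, with no term involving $\|K\|$ (Theorems 3.1 and 3.3).
- We construct designs that remain stable when samples are deleted. They yield an error bound in probability in which dimension and confidence enter through separate terms, and which tolerates corrupted data (Theorems 3.2 and 3.4).
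- We prove matching lower bounds. In particular, we determine the minimax error of every block-separable space, jointly in $M$, $\epsilon$ and $k$ (Theorem 3.5 and Corollary 3.1).
- For the block-separable linear spaces of [1] with Gaussian or symmetric Jacobi inputs, we obtain failure probability $e^{-N_{\rm eff}}$ from $O(N_{\rm eff})$ samples, even if a fixed fraction is corrupted. The condition in [1] asks for order $N_{\rm eff}^2$ uncorrupted samples.

Several ingredients come from earlier work. The sampling rule adapts the barrier potentials of [8, 14, 15], with an exponent tuned as in [16]. Redrawing unstable designs is as in [17]. The robust estimator combines least trimmed squares [18] with the median-of-means method of [19]. The function $\omega$ is a resilience modulus in the spirit of [20], optimized over sampling measures. Stability under deletion is studied in frame theory [21]. The closest precedents we know for our proof of it are the linear-size $L_p$ discretizations of [22, 23]. The latter also represents the loss by cosines, but both rely on volume estimates and partial coloring, which we do not use.

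Section 2 fixes the model, Section 3 states the results, and Section 4 applies them to concrete spaces. The main proofs are in the appendix.

## 2 The Operator Learning Problem

Let $\mathcal X,\mathcal Y$ be real separable Hilbert spaces and $\rho$ a probability measure on $\mathcal X$. For measurable $A:\mathcal X\to\mathcal Y$, write $\|A\|^2=\int\|A(f)\|_{\mathcal Y}^2\,d\rho$. Let $V\subset L^2_\rho(\mathcal X;\mathcal Y)$ have orthonormal basis $\Phi_1,\dots,\Phi_N$ and orthogonal projector $\Pi_V$, and put
$$\epsilon_V(K)=\|K-\Pi_VK\|.$$
The space is *block-separable* if $V=\mathcal Y_h\otimes P$ with $\mathcal Y_h\subset\mathcal Y$ and $P\subset L^2_\rho(\mathcal X;\mathbb R)$.

For fixed unknown $K,\eta\in L^2_\rho$, the data are
$$g^i=K(f^i)+\eta(f^i),\qquad i\in[M].$$
To model failed solver runs, we allow an adversary to replace up to $k$ of the $g^i$ by arbitrary values. Its action at step $i$ may depend on $K$, $\eta$ and the inputs drawn so far, but not on later draws.

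An *algorithm* chooses $M$ inputs, possibly at random and in response to earlier data, and returns $\tilde K\in V$. Let $\mathcal E^*(V;M,\epsilon,k)$ be the infimum of all $\mathcal E\ge0$ for which some algorithm satisfies
$$\Pr\big\{\|K-\tilde K\|^2\le(1+\mathcal E)\,\epsilon_V(K)^2\big\}\ge1-\epsilon\tag{2.1}$$
for $\eta=0$, every $K$ and every adversary.

The letters $C,c$ denote positive absolute constants, which may change between occurrences.

## 3 Discrete Least-Squares Theory

### 3.1 Problem Formulation

The pointwise Gram matrix $\mathbf H(f)=(\langle\Phi_j(f),\Phi_l(f)\rangle_{\mathcal Y})_{j,l}$ is positive semidefinite, and $\int\mathbf H\,d\rho=\mathbf I$. The sampling density of [1] is proportional to its trace. As in [3], we use its norm instead, and set
$$d=\int\|\mathbf H(f)\|_2\,d\rho\in[1,N],\qquad N_*=d\log(eN/d)\le N.\tag{3.1}$$

For $\theta>0$ and a probability measure $\mu$ equivalent to $\rho$, define
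$$\omega_\mu(\theta)=\sup\Big\{\Big\|\int h\mathbf H\,d\rho\Big\|_2:\ 0\le h\le1,\ \int h\,d\mu\le\theta\Big\},\qquad\omega(\theta)=\inf_\mu\omega_\mu(\theta).$$
For nonatomic $\rho$, $\omega_\mu(\theta)$ is the largest share of $\|A\|^2$ that some $A\in V$ can place on a set of $\mu$-measure at most $\theta$.

If $V$ is block-separable, then $\mathbf H$ is a direct sum of copies of the rank-one matrix belonging to $P$. Hence $V$ and $P$ have the same $\|\mathbf H\|_2$, the same $d=N_{\rm eff}$, the same $\omega$, and the same empirical Gram eigenvalues. **In this case we use the designs built for $P$ and set $N_*=N_{\rm eff}$.**

**Lemma 3.1 (The Sampling Measure).** *The function $\omega$ is nondecreasing, $\min\{\theta,1\}\le\omega(\theta)\le d\theta$, and $\omega(a\theta)\le a\,\omega(\theta)$ for $a\ge1$. For each $\theta$ there is a probability measure $\mu$ equivalent to $\rho$ such that, with $w=d\rho/d\mu$ and $\bar\omega=4\omega(\theta)$,*
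$$w\|\mathbf H\|_2\le2d,\qquad\int_{\{w\|A\|_{\mathcal Y}^2>\bar\omega/\theta\}}\|A\|_{\mathcal Y}^2\,d\rho\le\bar\omega\quad(A\in V,\ \|A\|=1).\tag{3.2}$$

*Proof.* Monotonicity is clear. A constant $h$ gives the lower bound, and replacing $h$ by $h/a$ gives $\omega_\mu(a\theta)\le a\,\omega_\mu(\theta)$. For the upper bound, take $d\mu\propto(\|\mathbf H\|_2+\zeta)\,d\rho$ and let $\zeta\downarrow0$.

Choose $\mu_0$ with $\omega_{\mu_0}(\theta)\le2\omega(\theta)$, and let $\mu$ be the average of $\mu_0$ and the measure with density $\|\mathbf H\|_2/d$. Then $w\|\mathbf H\|_2\le2d$ and $\omega_\mu(\theta)\le\omega_{\mu_0}(2\theta)\le\bar\omega$.

Let $E$ be the domain of integration in (3.2). If $\mu(E)>\theta$, the choice $h=\theta\mathbf 1_E/\mu(E)$ gives $\omega_\mu(\theta)>\bar\omega$, a contradiction. Thus $h=\mathbf 1_E$ is admissible, which proves (3.2). ∎

### 3.2 Stability

Our first design steers each sample toward the extreme eigenspaces of the current Gram matrix. Put $q=\lceil\log(eN/d)\rceil$ and $\beta=(qdM)^{-1/2}$. For symmetric $\mathbf Y$, let $\mathbf R(\mathbf Y)=(u\mathbf I-\mathbf Y)^{-1}$, where $u>\lambda_{\max}(\mathbf Y)$ is determined by $\operatorname{tr}\mathbf R(\mathbf Y)^{q+1}=d$.

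Start from $\mathbf Y_0=0$. At step $i$, set $\mathbf R_\pm=\mathbf R(\pm\mathbf Y_{i-1})$ and draw $f^i$ from the following probability density with respect to $\rho$:
$$\frac1{w_i(f)}=\frac{\|\mathbf H(f)\|_2+\operatorname{tr}\big[(\mathbf R_+^{q+1}+\mathbf R_-^{q+1})\mathbf H(f)\big]}{3d}.\tag{3.3}$$
Then set $\mathbf Y_i=\mathbf Y_{i-1}+\beta w_i(f^i)\mathbf H(f^i)$. The empirical Gram matrix is $\mathbf G=M^{-1}\sum_iw_i(f^i)\mathbf H(f^i)$.

**Theorem 3.1 (Sample Complexity for Stability).** *Let $\delta\in(0,1)$ and $M\ge C\delta^{-2}N_*$. Then the rule (3.3) gives $\|\mathbf G-\mathbf I\|_2\le\delta$ with probability at least $1/2$.*

See Appendix A.2 for the proof. The event can be checked without evaluating $K$. We redraw until it occurs, which takes at most two attempts on average, and call the result the *accepted design*. It is stable with probability one.

For high confidence, we must be able to discard samples at which the residual is large. Given inputs $f^i$, a weight functional $w$, masses $\lambda_i\ge0$ and $J\subset[M]$, write
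$$\lambda(J)=\sum_{i\in J}\lambda_i,\qquad\|F\|_J^2=\sum_{i\notin J}\lambda_iw(f^i)\|F(f^i)\|_{\mathcal Y}^2.$$

**Theorem 3.2 (Stability under Deletion).** *Let $t\ge1$, $M\ge CN_*$ and $\omega(t/M)\le c$. There are a number $\sigma\ge8t/M$, a weight functional $w$, and random inputs $f^i$ and masses $\lambda_i\in[0,4/M]$, $i\in[M]$, with the following properties.*

1. *Almost surely, $\|A\|_J^2\ge\frac12\|A\|^2$ for all $A\in V$ and all $J$ with $\lambda(J)\le2\sigma$.*
2. *For each $F\in L^2_\rho$, with probability at least $1-2e^{-t}$ there is a set $J$ with $\lambda(J)\le\sigma/2$ and $\|F\|_J\le2\|F\|$.*

See Appendix A.3 for the proof.

### 3.3 Accuracy

We begin with the usual WLS estimator and no corruptions.

**Theorem 3.3 (Error in Expectation).** *Under the hypotheses of Theorem 3.1, let $\tilde K$ minimize $\sum_iw_i(f^i)\|g^i-A(f^i)\|_{\mathcal Y}^2$ over $A\in V$ on the accepted design. Then*
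$$\mathbb E\|K-\tilde K\|^2\le(1+2\mathcal E)\,\epsilon_V(K)^2+2(1+\mathcal E)\|\eta\|^2,\qquad\mathcal E=\frac{6d}{(1-\delta)^2M}.$$

For the bound in probability, put $t=k+\log(3/\epsilon)$ and $M'=\lfloor M/2\rfloor$. We use two independent batches of inputs, neither of which depends on the data.

**Step 1 (trimmed least squares).** Take the design of Theorem 3.2 with $M'$ points. Let $(K_0,J_0)$ minimize $\|g-A\|_J$ over $A\in V$ and $\lambda(J)\le\sigma$, where $g$ stands for the reported values.

**Step 2 (correction).** Take $\mu,w$ from Lemma 3.1 with $\theta=t/M'$. Let $b$ be the least odd integer with $b\ge32t$, and draw $b$ blocks of $\ell=\lfloor M'/b\rfloor$ independent inputs from $\mu$. Let $\bar{\mathbf z}_l$ be the average over block $l$ of the vectors
$$w(f^i)\big(\langle g^i-K_0(f^i),\Phi_j(f^i)\rangle_{\mathcal Y}\big)_{j\in[N]}.$$
Return
$$\tilde K=K_0+\sum_j\hat z_j\Phi_j,\qquad\hat{\mathbf z}\in\arg\min_{\mathbf y}\ \max_{|\mathbf v|=1}\ \operatorname*{median}_{l\in[b]}\big|\mathbf v^\top(\bar{\mathbf z}_l-\mathbf y)\big|.\tag{3.4}$$

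**Theorem 3.4 (Error in Probability).** *Let $\epsilon\in(0,1)$, $M\ge CN_*$ and $\omega(t/M)\le c$. For all $K,\eta\in L^2_\rho$ and every adversary corrupting at most $k$ evaluations, the estimator (3.4) satisfies, with probability at least $1-\epsilon$,*
$$\|K-\tilde K\|^2\le(1+2\mathcal E)\,\epsilon_V(K)^2+2(1+\mathcal E)\|\eta\|^2,\qquad\mathcal E=C\Big(\frac dM+\omega\Big(\frac tM\Big)\Big).$$

Both theorems are proved in Appendix A.4. Since $\omega(\theta)\le d\theta$, the hypotheses of Theorem 3.4 hold whenever $M\ge C(N_*+dt)$. For $k=0$ they therefore never demand more than a constant multiple of (1.1).

### 3.4 Optimality

**Theorem 3.5 (Lower Bounds).** *Let $\rho$ be nonatomic, $0<\epsilon\le1/4$ and $t=k+\log(3/\epsilon)$.*

1. *Every $V$ satisfies $\mathcal E^*\ge c\,\omega(t/M)$.*
2. *Every block-separable $V$ satisfies $\mathcal E^*\ge cN_{\rm eff}/M$.*
3. *For all integers $b,\ell\ge1$ with $\dim\mathcal Y\ge2^\ell$, there is a space with $N=b(2^\ell-1)$, $b\le d\le2b$ and $N_*\le4b\ell$ such that $\mathcal E^*=\infty$ whenever $M<b\ell$.*

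See Appendix A.5 for the proof. Part 3 shows that the threshold $d\log(eN/d)$ is sharp for every order of magnitude of $d$ and $N$. Parts 1 and 2 give the following characterization.

**Corollary 3.1 (Minimax Error for Block-Separable Spaces).** *Let $\rho$ be nonatomic. For every block-separable $V$ and all $M\ge1$, $k\ge0$ and $\epsilon\in(0,1/4]$,*
$$\min\{1,\mathcal E^*(V;M,\epsilon,k)\}\asymp\min\Big\{1,\ \frac{N_{\rm eff}}M+\omega\Big(\frac{k+\log(3/\epsilon)}M\Big)\Big\},$$
*with absolute implied constants.*

*Proof.* The lower bound is Theorem 3.5. If the right side is below a small absolute constant, Theorem 3.4 gives the upper bound. Otherwise the upper bound is trivial. ∎

## 4 Operator Approximation Spaces

We now estimate $\omega$ for the spaces of [1, Section 4]. There the coefficients $\hat f_j$ of $f\sim\rho$ are independent and centered, with variances $\sigma_j^2$, and $\{\psi_l\}$ is an orthonormal basis of $\mathcal Y$.

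### 4.1 Linear Operators

Let $V$ be spanned by finitely many operators $f\mapsto z_j\psi_l$, where $z_j=\hat f_j/\sigma_j$. Suppose $\mathbb Ee^{xz_j}\le e^{x^2/2}$ for all real $x$. This holds for Gaussian laws and for all symmetric Jacobi laws [24].

A unit $A\in V$ acts as $\mathbf z\mapsto\mathbf B\mathbf z$ with $\|\mathbf B\|_F=1$. With $\boldsymbol\xi$ an independent standard Gaussian vector,
$$\mathbb Ee^{|\mathbf B\mathbf z|^2/4}=\mathbb Ee^{\boldsymbol\xi^\top\mathbf B\mathbf z/\sqrt2}\le\mathbb Ee^{|\mathbf B^\top\boldsymbol\xi|^2/4}\le\sqrt2.$$
Take $\mu=\rho$ and $\int h\,d\rho=\theta\le1$. Jensen's inequality for the measure $h\rho/\theta$ gives
$$\omega(\theta)\le4\theta\log(2/\theta).$$
So for $M\ge C(N_*+t)$, Theorem 3.4 holds with
$$\mathcal E\le C\,\frac{d+t\log(2M/t)}M.$$
In particular, $M\ge CN_*$ samples give near-best error with probability $1-e^{-cM}$, even when $cM$ of them are corrupted.

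### 4.2 Nonlinear Operators

Let $\rho$ be Gaussian, and let $V$ consist of polynomial operators of total degree at most $r$. Hypercontractivity gives $\|p\|_{L^4}\le3^{r/2}\|p\|_{L^2}$ for each output coordinate $p$. The Minkowski and Cauchy–Schwarz inequalities then yield $\omega(\theta)\le3^r\sqrt\theta$. Thus $M\ge C(N_*+9^rt)$ suffices, regardless of the number of input modes.

For some spaces the product of dimension and confidence cannot be avoided. If $P$ consists of the piecewise constants on $n$ cells, then under any $\mu$ some cell has measure at most $1/n$. Hence $\omega(\theta)=\min\{1,n\theta\}$.

For other spaces the product is a defect of Christoffel sampling itself. Let $\rho$ be Gaussian, and let $P$ be spanned by $\mathbf 1_{\{z_1>0\}}$ and $z_j\mathbf 1_{\{z_1\le0\}}$ for $2\le j\le n$. As in Section 4.1, $\omega(\theta)\le C\theta\log(2/\theta)$, so $O(n+\log(1/\epsilon))$ samples suffice. The measure of [1], however, gives mass $1/n$ to $\{z_1>0\}$. Independent samples from it miss this set with probability $(1-1/n)^M$, so any estimator based on them needs order $n\log(1/\epsilon)$ samples.

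## 5 Conclusion

Stability requires order $d\log(eN/d)$ samples in the worst case, and that many always suffice. The further cost of confidence and of corrupted data is governed by $\omega$. For block-separable spaces, the upper and lower bounds agree space by space.

Two limitations remain. First, although the rule (3.3) is explicit, the design in Theorem 3.2 comes from minimax arguments, and we claim no efficient implementation of Theorem 3.4. Second, when $V$ is not block-separable, we prove only the $\omega$ term to be necessary for each individual space.

## A Technical Results

### A.1 Preliminaries

Below, $\varepsilon_i$ are independent random signs. For a class $\mathcal G$ of functions and points $s_1,\dots,s_m$, put
$$\operatorname{Rad}(\mathcal G)=\mathbb E\sup_{g\in\mathcal G}\sum_i\varepsilon_ig(s_i),$$
where the expectation also covers the points if they are random. Besides standard scalar inequalities and the minimax theorem, we use three published results.

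- **Lieb–Thirring inequality** [25, Section IX.2]. For $\mathbf R,\mathbf B\succeq0$ and an integer $q\ge1$, $\operatorname{tr}(\mathbf R^{1/2}\mathbf B\mathbf R^{1/2})^q\le\operatorname{tr}(\mathbf R^q\mathbf B^q)$.
- **Matrix Rademacher series** [26, Lemmas 3.4 and 4.3]. For symmetric $\mathbf C_i$, $\mathbb E\operatorname{tr}\exp(\sum_i\varepsilon_i\mathbf C_i)\le\operatorname{tr}\exp(\frac12\sum_i\mathbf C_i^2)$.
- **Vector contraction** [27]. If $\Theta$ is $\sqrt2$-Lipschitz on a subset of $\mathbb R^2$ containing the values of all pairs $(g,g')\in\mathcal G\times\mathcal G'$, then $\operatorname{Rad}(\{\Theta(g,g')\})\le2\operatorname{Rad}(\mathcal G)+2\operatorname{Rad}(\mathcal G')$.

By the convention of Section 3.1, we may assume $N_*=d\log(eN/d)$ in A.2 and A.3.

### A.2 Proof of Theorem 3.1

Define
$$\Psi(\mathbf Y)=\min_{u>\lambda_{\max}(\mathbf Y)}\Big[u+\frac1{qd}\operatorname{tr}(u\mathbf I-\mathbf Y)^{-q}\Big]\ge\lambda_{\max}(\mathbf Y).$$
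The minimizer is the $u$ that defines $\mathbf R=\mathbf R(\mathbf Y)$. In particular, $\Psi(0)=(1+1/q)(N/d)^{1/(q+1)}\le2e$.

Let $\mathbf X\succeq0$, and suppose $\mathbf Z=\mathbf R^{1/2}\mathbf X\mathbf R^{1/2}$ has norm at most $\xi\le1/(4q)$. Then
$$(\mathbf R^{-1}\mp\mathbf X)^{-1}=\mathbf R^{1/2}(\mathbf I\mp\mathbf Z)^{-1}\mathbf R^{1/2},$$
and Taylor's theorem gives $(\mathbf I\mp\mathbf Z)^{-q}\preceq\mathbf I+q(\pm1+3q\xi)\mathbf Z$. Keeping $u$ fixed and applying the Lieb–Thirring inequality, we obtain
$$\Psi(\mathbf Y\pm\mathbf X)\le\Psi(\mathbf Y)+(\pm1+3q\xi)\,\frac{\operatorname{tr}(\mathbf R^{q+1}\mathbf X)}d.\tag{A.1}$$

Since $\mathbf R\preceq\mathbf I+\mathbf R^{q+1}$, we have
$$\|\mathbf R^{1/2}\mathbf H\mathbf R^{1/2}\|_2=\|\mathbf H^{1/2}\mathbf R\mathbf H^{1/2}\|_2\le\|\mathbf H\|_2+\operatorname{tr}(\mathbf R^{q+1}\mathbf H).$$
By (3.3), inequality (A.1) therefore applies to $\mathbf Y=\pm\mathbf Y_{i-1}$ and $\mathbf X=\beta w_i(f^i)\mathbf H(f^i)$ with $\xi=3d\beta$, provided $M\ge144qd$. The conditional mean of $\mathbf X$ is $\beta\mathbf I$, so the last fraction in (A.1) has conditional mean $\beta$. Summing over $i$ and dividing by $\beta M$ gives
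$$\mathbb E\lambda_{\max}(\pm\mathbf G)\le\pm1+(2e+9)\sqrt{qd/M}.$$

The entry $G_{11}-1$ is an average of martingale differences, and $w_i\|\mathbf H\|_2\le3d$. Hence $\mathbb E(G_{11}-1)^2\le3d/M$, and
$$\mathbb E\|\mathbf G-\mathbf I\|_2\le\mathbb E\big[\lambda_{\max}(\mathbf G)-\lambda_{\min}(\mathbf G)+|G_{11}-1|\big]\le32\sqrt{qd/M}.$$
As $qd\le2N_*$, Markov's inequality completes the proof. ∎

### A.3 Proof of Theorem 3.2

We discretize a capped version of $\|A(f)\|_{\mathcal Y}^2$, because deleting a few samples changes a capped sum only slightly. We first do this on a finite set.

Fix $\gamma=1/50$ and $L>0$. Let $p$ be a probability vector on $[S]$, and let $0\preceq\mathbf H_s\preceq2d\,\mathbf I$ satisfy $\sum_sp_s\mathbf H_s=\mathbf I$. For a measure $\nu$ on $[S]$, write $\nu(g)=\sum_s\nu_sg(s)$ and $|\nu|=\nu(1)$. Define
$$\phi_{\mathbf v}(s)=L\big(1-e^{-\mathbf v^\top\mathbf H_s\mathbf v/L}\big),\qquad\mathcal F=\operatorname{conv}\big(\{0\}\cup\{\phi_{\mathbf v}:|\mathbf v|=1\}\big).$$
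Every $\phi\in\mathcal F$ satisfies $0\le\phi\le2d$ and $p(\phi)\le1$. The first lemma shows that this convex class has small complexity after a soft truncation.

**Lemma A.1.** *Let $\Lambda\ge2$. One can assign to each $\phi\in\mathcal F$ a function $\tilde\phi$ such that*
$$x-\frac{3x^2}{2\Lambda}\le\tilde\phi(s)\le\phi(s)\qquad\text{whenever }0\le x\le\phi(s),\tag{A.2}$$
*and the class $\tilde{\mathcal F}$ of these functions satisfies $\operatorname{Rad}(\tilde{\mathcal F})\le4\Lambda^{2/3}\sqrt{mN_*}$ for any $s_1,\dots,s_m$.*

*Proof.* Fix a representation $\phi=\sum_l\alpha_l\phi_{\mathbf v_l}$ with $\alpha_l\ge0$ and $\sum_l\alpha_l\le1$. Let $P_l,P_l'$ be independent Poisson variables of mean $\alpha_lL/(2\Lambda)$, and set
$$\mathbf x=L^{-1/2}\sum_l(P_l-P_l')\mathbf v_l,\qquad\tilde\phi(s)=\Lambda\,\mathbb E\big(1-e^{-\mathbf x^\top\mathbf H_s\mathbf x}\big).$$
Then $\mathbb E|\mathbf x|^2\le1/\Lambda$, and
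$$\mathbb Ee^{\mathrm i\mathbf y^\top\mathbf x}=e^{-Q(\mathbf y)/\Lambda},\qquad Q(\mathbf y)=L\sum_l\alpha_l\big(1-\cos(\mathbf y^\top\mathbf v_l/\sqrt L)\big).$$
Averaging over $\mathbf y\sim\mathcal N(0,2\mathbf H_s)$ shows that $\mathbb EQ=\phi(s)$ and $\tilde\phi(s)=\Lambda\,\mathbb E(1-e^{-Q/\Lambda})\le\phi(s)$.

For a centered Gaussian variable $\xi$ and $u=\mathbb E\cos\xi\in(0,1]$, we have $\mathbb E\cos2\xi=u^4$. Therefore
$$\mathbb E(1-\cos\xi)^2=\tfrac12(1-u)^2(u^2+2u+3)\le3(1-u)^2.$$
Minkowski's inequality gives $\mathbb EQ^2\le3\phi(s)^2$. For $\tau\in[0,1]$ it follows that
$$\tilde\phi(s)\ge\Lambda\,\mathbb E(1-e^{-\tau Q/\Lambda})\ge\tau\phi(s)-\frac{3\tau^2\phi(s)^2}{2\Lambda},$$
which proves (A.2).

To bound the complexity, put $\mathbf B_i=\mathbf I-\mathbf H_{s_i}/(2d)$ and write $\mathbf x=|\mathbf x|\mathbf u$ with $|\mathbf u|=1$. Given $\mathbf x$, let $\kappa$ be Poisson with mean $2d|\mathbf x|^2$. Then $\mathbb E\kappa\le\bar n:=2d/\Lambda$, and
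$$\tilde\phi(s_i)=\Lambda\,\mathbb E\big[1-(\mathbf u^\top\mathbf B_i\mathbf u)^\kappa\big].$$
Let $Z_n$ be the largest eigenvalue of $\sum_i\varepsilon_i(\mathbf I-\mathbf B_i^{\otimes n})$ on the symmetric tensors of order $n$. This space contains $\mathbf u^{\otimes n}$, so
$$\sum_i\varepsilon_i\tilde\phi(s_i)\le\Lambda\,\mathbb E_\kappa Z_\kappa.$$
The space has dimension $\binom{N+n-1}n$, and $0\preceq\mathbf I-\mathbf B_i^{\otimes n}\preceq\mathbf I$. The matrix Rademacher bound thus gives, for $\tau>0$,
$$\mathbb Ee^{\tau Z_n}\le\binom{N+n-1}ne^{\tau^2m/2}.$$

Put $y=\bar n/(N+\bar n)$ and $W=\sum_{n\ge0}y^ne^{\tau Z_n}$. Note that $W$ does not depend on $\phi$. For every $n$ we have $\tau Z_n\le n\log(1/y)+\log W$, and
$$\mathbb E\log W\le\frac{\tau^2m}2-N\log(1-y)\le\frac{\tau^2m}2+\bar n.$$
Combining these bounds and optimizing $\tau$,
$$\operatorname{Rad}(\tilde{\mathcal F})\le\Lambda\sqrt{2m\bar n\log(e+eN/\bar n)}\le2\sqrt{m\Lambda d\log(eN\Lambda/d)}.$$
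Finally, $\log(eN\Lambda/d)\le(1+\log\Lambda)\log(eN/d)\le3\Lambda^{1/3}\log(eN/d)$. ∎

**Lemma A.2.** *There is an absolute constant $C_0\ge25$ with the following property. Let $t\ge1$ and $M\ge C_0(N_*+Lt)$. Let $\mathcal R$ be a finite set of functions $r:[S]\to[0,L]$ with $p(r)\le1$. Then there is a random measure $\lambda=\sum_{i\le M}\lambda_i\delta_{s_i}$ that always satisfies*
$$0\le\lambda_i\le4/M,\qquad|\lambda|\le2,\qquad\lambda(\phi)\ge p(\phi)-3\gamma\quad(\phi\in\mathcal F),\tag{A.3}$$
*and for which $\Pr\{\lambda(r)>p(r)+\gamma\}\le e^{-t}$ for each $r\in\mathcal R$.*

*Proof.* Fix a probability vector $\pi$ on $\mathcal R$, and define the convex class
$$\mathcal Q=\Big\{\sum_r\alpha_rr:\ 0\le\alpha_r\le e^t\pi_r,\ \sum_r\alpha_r\le1\Big\}.$$

**One round.** Let $0\ne\nu\le p$ with $|\nu|\le a\le1$, and let $m\ge aLt$ be an integer. We claim that there are a measure $\hat\nu=(|\nu|/m)\sum_{i\le m}\delta_{s_i}$ and a cutoff $\chi$ in the polytope
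$$\mathcal P=\{\chi\in[0,1]^S:\nu(1-\chi)\le a/8\}$$
such that, for all $\phi\in\mathcal F$ and $r\in\mathcal Q$,
$$U(\chi;\phi,r):=(1-\gamma)\nu(\chi\phi)-\hat\nu(\chi\phi)+(\hat\nu-\nu)(\chi r)\le Ca^{1/3}\sqrt{\frac{N_*+Lt}m}.\tag{A.4}$$

We first let $\chi$ depend on $(\phi,r)$. Put $T=16/a$, apply Lemma A.1 with $\Lambda=3T/\gamma$, and take
$$\chi=\big(1-(r+\tilde\phi)/T\big)_+.$$
Then $\nu(1-\chi)\le2/T$, so $\chi\in\mathcal P$. If $\phi(s)\ge2T$, then (A.2) with $x=2T$ gives $\tilde\phi(s)\ge T$, so $\chi(s)=0$. Wherever $\chi>0$, (A.2) with $x=\phi(s)$ therefore gives $(1-\gamma)\phi\le\tilde\phi\le\phi$. Hence
$$U(\chi;\phi,r)\le(\hat\nu-\nu)\big(\Theta(r,\tilde\phi)\big),\qquad\Theta(x,y)=(x-y)\Big(1-\frac{x+y}T\Big)_+.$$

On the nonnegative quadrant, both partial derivatives of $\Theta$ are bounded by $1$ in absolute value. Draw the $s_i$ independently from $\nu/|\nu|$. Symmetrization and vector contraction give
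$$\mathbb E\sup_{\phi,r}\min_{\chi\in\mathcal P}U\le\frac{4|\nu|}m\big(\operatorname{Rad}(\tilde{\mathcal F})+\operatorname{Rad}(\mathcal Q)\big).$$
By Lemma A.1, the first term is at most $Ca^{1/3}\sqrt{N_*/m}$.

For the second term, let $Y_r=\sum_i\varepsilon_ir(s_i)$ and $\tau=\sqrt{at/(Lm)}\le1/L$. Since $\cosh x\le1+x^2$ on $[0,1]$ and $\nu(r^2)\le L$, we have $\mathbb Ee^{\tau Y_r}\le\exp(m\tau^2L/|\nu|)$. By convexity,
$$\exp\Big(\tau\sup_{r\in\mathcal Q}Y_r\Big)\le1+e^t\sum_{r\in\mathcal R}\pi_re^{\tau Y_r}.$$
Jensen's inequality now gives
$$\frac{|\nu|}m\operatorname{Rad}(\mathcal Q)\le\frac{2at}{m\tau}+\tau L=3\sqrt{aLt/m}.$$

Fix a sample for which $\sup\min U$ is at most its mean. The function $U$ is bilinear, $\mathcal F\times\mathcal Q$ is convex, and $\mathcal P$ is convex and compact. The minimax theorem supplies a single $\chi$ satisfying (A.4).

**Iteration.** Let $j_*$ be the least integer with $2^{j_*+1}>M$, and set $\nu_0=p$. For $0\le j<j_*$, apply the claim to $\nu_j$ with
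$$a=8^{-j},\qquad m=\lfloor M2^{-j-1}\rfloor\ge M2^{-j-2}\ge aLt.$$
This gives $\hat\nu_j$ and $\chi_j$. Set $\nu_{j+1}=(1-\chi_j)\nu_j$, and stop early if this measure vanishes.

The measure $\lambda=\sum_j\chi_j\hat\nu_j$ has at most $M$ terms, each of mass at most $4/M$, and $|\lambda|\le2$. We pad it with zero terms if needed. The error in (A.4) at round $j$ is at most $C2^{-j/2}/\sqrt{C_0}$, so for large $C_0$ these errors sum to at most $\gamma$. Moreover,
$$\sum_j\chi_j\nu_j=p-\nu_{j_*},\qquad\nu_{j_*}(\phi)\le2d\,8^{-j_*}\le16d/M^3\le\gamma.$$
Summing (A.4) with $r=0$ proves (A.3). Summing it with $\phi=0$ gives $\lambda(r)\le p(r)+\gamma$ for all $r\in\mathcal Q$.

**Randomization.** Let $\mathcal B_\lambda=\{r\in\mathcal R:\lambda(r)>p(r)+\gamma\}$. If $\pi(\mathcal B_\lambda)>e^{-t}$, the $\pi$-average of $\mathcal B_\lambda$ would belong to $\mathcal Q$, contradicting the last bound. So for every $\pi$, some $\lambda$ satisfies (A.3) and $\pi(\mathcal B_\lambda)\le e^{-t}$. Only finitely many sets $\mathcal B_\lambda$ can occur. The minimax theorem for finite games therefore yields the required mixture of measures $\lambda$. ∎

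*Proof of Theorem 3.2.* Take $\mu,w,\bar\omega$ from Lemma 3.1 with $\theta=t/M$, and set
$$L=\frac M{2C_0t},\qquad\sigma=\frac{8\gamma}L\ge\frac{8t}M.$$
For small $c$ we have $\bar\omega\le\gamma$ and $\bar\omega/\theta\le\gamma L$.

Partition $\mathcal X$ into finitely many cells on which the bounded function $w\mathbf H$ varies by at most $\gamma$ in norm. Write $\mu=\sum_{s\in[S]}p_s\mu_s$, where each $\mu_s$ is $\mu$ conditioned on a cell. By listing cells repeatedly, arrange that $p_s\le\gamma e^{-t}/L$. Put $\mathbf H_s=\int w\mathbf H\,d\mu_s$.

Let $\mathcal R$ consist of all $r:[S]\to[0,L]\cap\frac\gamma2\mathbb Z$ with $p(r)\le1$. Draw $\lambda$ from Lemma A.2, which applies if $M\ge2C_0N_*$. Draw $x_s\sim\mu_s$, independently of each other and of $\lambda$, and set $f^i=x_{s_i}$.

*Part 1.* Let $A\in V$ have unit coefficient vector $\mathbf v$. By concavity and (3.2),
$$p(\phi_{\mathbf v})\ge\int L\big(1-e^{-w\|A\|_{\mathcal Y}^2/L}\big)\,d\mu\ge(1-\gamma)(1-\bar\omega)\ge1-2\gamma.$$
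Also $w(f^i)\|A(f^i)\|_{\mathcal Y}^2\ge\phi_{\mathbf v}(s_i)-\gamma$ and $\phi_{\mathbf v}\le L$. If $\lambda(J)\le2\sigma$, then
$$\|A\|_J^2\ge\lambda(\phi_{\mathbf v})-2\sigma L-2\gamma\ge1-23\gamma\ge\tfrac12.$$

*Part 2.* If $\|F\|=0$, then $F(f^i)=0$ almost surely. Otherwise normalize $\|F\|=1$ and put $h=\min\{\gamma w\|F\|_{\mathcal Y}^2,L\}$. The sum $\sum_sp_sh(x_s)$ has mean at most $\gamma$ and variance at most $\gamma^2e^{-t}$. It is therefore at most $2\gamma$, except with probability $e^{-t}$.

In that case, rounding $h(x_s)$ down to $\frac\gamma2\mathbb Z$ gives some $r\in\mathcal R$ with $p(r)\le2\gamma$. Since $\lambda$ is independent of $r$, outside a further event of probability $e^{-t}$ we have
$$\sum_i\lambda_ih(f^i)\le\lambda(r)+\gamma\le4\gamma.$$
The set $J=\{i:h(f^i)=L\}$ then satisfies $\lambda(J)\le4\gamma/L=\sigma/2$ and $\|F\|_J^2\le4$. ∎

### A.4 Proofs of Theorems 3.3 and 3.4

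Put $K'=K+\eta$ and $R=K'-\Pi_VK'$. It suffices to prove
$$\|\tilde K-\Pi_VK'\|^2\le\mathcal E\|R\|^2,\tag{A.5}$$
in expectation or with the stated probability. Indeed, (A.5) gives
$$\|\tilde K-\Pi_VK\|\le\sqrt{\mathcal E}\big(\epsilon_V(K)+\|\eta-\Pi_V\eta\|\big)+\|\Pi_V\eta\|\le\sqrt{\mathcal E}\,\epsilon_V(K)+\sqrt{1+\mathcal E}\,\|\eta\|.$$
The same holds in root mean square, and Pythagoras' theorem yields the stated bounds.

*Proof of Theorem 3.3.* The coefficient vector of $\tilde K-\Pi_VK'$ is $\mathbf G^{-1}\mathbf y$, where
$$\mathbf y=\frac1M\sum_iw_i(f^i)\big(\langle R(f^i),\Phi_j(f^i)\rangle_{\mathcal Y}\big)_j.$$
Before acceptance, the summands are martingale differences, because $R\perp V$. Each has conditional second moment at most
$$\int w_i\|\mathbf H\|_2\|R\|_{\mathcal Y}^2\,d\rho\le3d\|R\|^2.$$
Thus $\mathbb E|\mathbf y|^2\le3d\|R\|^2/M$. Conditioning on acceptance at most doubles this expectation and ensures $\|\mathbf G^{-1}\|_2\le(1-\delta)^{-1}$. This proves (A.5). ∎

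*Proof of Theorem 3.4.* Lemma 3.1 gives $\omega(\theta)\le3\omega(t/M)\le3c$, and hence $\theta\le3c$. For small $c$, Theorem 3.2 therefore applies with $M'$ points, and $b\le34t\le M'$. It follows that $b\ell\ge M'/2$ and $\theta\ell\ge1/68$.

*Step 1.* Apply part 2 of Theorem 3.2 to $R$. Add the corrupted indices to the resulting set; their mass is at most $4k/M'\le\sigma/2$. With probability at least $1-2e^{-t}$, this gives $J_1$ with $\lambda(J_1)\le\sigma$ and $\|g-\Pi_VK'\|_{J_1}\le2\|R\|$.

By minimality, $\|g-K_0\|_{J_0}\le2\|R\|$, and so $\|K_0-\Pi_VK'\|_{J_0\cup J_1}\le4\|R\|$. Part 1 of Theorem 3.2 gives $\|K_0-\Pi_VK'\|^2\le32\|R\|^2$. Thus $F=K'-K_0$ satisfies
$$\|F\|^2\le33\|R\|^2.\tag{A.6}$$

*Step 2.* Condition on the first batch and its reported values, which fixes $F$. Let $\mathbf z$ be the coefficient vector of $\Pi_VF$. If $\|F\|=0$, all uncorrupted block means vanish and $\hat{\mathbf z}=\mathbf z$, so assume $\|F\|>0$.

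For $f\sim\mu$, the vector $\mathbf y=w(f)(\langle F(f),\Phi_j(f)\rangle_{\mathcal Y})_j$ has mean $\mathbf z$ and satisfies $\mathbb E|\mathbf y|^2\le2d\|F\|^2$. Let $\bar{\mathbf y}_l$ be its block means, before corruption.

For a unit vector $\mathbf v$ with corresponding $A\in V$, we have $\mathbf v^\top\mathbf y=w\langle F,A\rangle_{\mathcal Y}$. Split this variable according to the set in (3.2). By Cauchy–Schwarz, the part on the set has $L^1$ norm at most $\sqrt{\bar\omega}\,\|F\|$. The other part has second moment at most $(\bar\omega/\theta)\|F\|^2$. Consequently,
$$\mathbb E|\mathbf v^\top(\bar{\mathbf y}_l-\mathbf z)|\le\big(2+(\theta\ell)^{-1/2}\big)\sqrt{\bar\omega}\,\|F\|\le11\sqrt{\bar\omega}\,\|F\|.$$

The rest follows [19]. Put
$$\tau=8\big(11\sqrt{\bar\omega}+4\sqrt{d/M'}\big)\|F\|,\qquad D=\sup_{|\mathbf v|=1}\frac1b\sum_l\min\Big\{1,\frac{|\mathbf v^\top(\bar{\mathbf y}_l-\mathbf z)|}\tau\Big\}.$$
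Symmetrization and scalar contraction give
$$\mathbb ED\le\frac{11\sqrt{\bar\omega}\,\|F\|}\tau+\frac2{b\tau}\,\mathbb E\Big|\sum_l\varepsilon_l(\bar{\mathbf y}_l-\mathbf z)\Big|\le\frac18.$$
By the bounded differences inequality, $D\le1/4$ except with probability $e^{-b/32}\le e^{-t}$.

Fewer than $b/4$ blocks are corrupted. So when $D\le1/4$, for every unit $\mathbf v$ a majority of the reported means satisfy $|\mathbf v^\top(\bar{\mathbf z}_l-\mathbf z)|\le\tau$. By (3.4), the same holds with $\hat{\mathbf z}$ in place of $\mathbf z$. Two majorities intersect, so
$$\|\tilde K-\Pi_VK'\|=|\hat{\mathbf z}-\mathbf z|\le2\tau.$$
Together with (A.6), this proves (A.5) with probability at least $1-3e^{-t}\ge1-\epsilon$. ∎

### A.5 Proof of Theorem 3.5

Fix an algorithm satisfying (2.1).

*Part 1.* Call its run on $K=0$ without corruptions the *zero run*. This run returns $0$ with probability at least $1-\epsilon$. Let $\nu$ be the mean empirical measure of its inputs. Choose a probability measure $\mu$ equivalent to $\rho$ such that the absolutely continuous part of $\nu$ is at most $2\mu$.

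Let $\theta>0$. Since $\mu$ is nonatomic, there are a unit $A\in V$ and a set $E$ with
$$\mu(E)\le\theta,\qquad2\alpha:=\int_E\|A\|_{\mathcal Y}^2\,d\rho\ge\omega(\theta)/2.$$
Remove from $E$ a $\rho$-null set carrying the singular part of $\nu$. The number $B$ of inputs of the zero run in $E$ then satisfies $\mathbb EB\le2M\theta$.

Split $E$ into $4M$ cells contributing equally to the integral. Let $E'$ be the union of $2M$ of them, chosen uniformly at random, and put $K=A\mathbf 1_{E'}$. Then $\|K\|^2=\langle K,A\rangle=\alpha$, so $\epsilon_V(K)^2\le\alpha-\alpha^2$. If $\mathcal E\le\alpha$, the output $0$ is a failure for $K$. We show that this contradicts (2.1) for two choices of $\theta$.

- Let $\theta=\log(1/\epsilon)/(5M)$. Given the zero run, $E'$ avoids its inputs with probability at least $\prod_{0\le i<B}\frac{2M-i}{4M-i}\ge3^{-B}$. In that case the run on $K$ is identical to the zero run. By Jensen's inequality, the failure probability averaged over $E'$ is at least $3^{-2M\theta}-\epsilon>\sqrt\epsilon-\epsilon\ge\epsilon$.
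- If $k\ge1$, let $\theta=k/(8M)$. The adversary reports $0$ at the first $k$ inputs in $E$. The two runs agree when $B\le k$, so the failure probability is at least $3/4-\epsilon>\epsilon$.

Thus $\mathcal E>\omega(\theta)/4$ for each of these choices. The larger $\theta$ is at least $t/(18M)$, and Lemma 3.1 gives $\mathcal E\ge\omega(t/M)/72$.

*Part 2.* Let $n=N_{\rm eff}$. Let $\boldsymbol\varphi(f)\in\mathbb R^n$ list an orthonormal basis of $P$, and fix a unit $\psi\in\mathcal Y_h$. For small $\zeta>0$, partition $\{\boldsymbol\varphi\ne0\}$ into finitely many cells $E_j$, with unit vectors $\mathbf e_j$, such that
$$\big|\boldsymbol\varphi/|\boldsymbol\varphi|-\mathbf e_j\big|\le\zeta\ \text{ on }E_j,\qquad\int_{E_j}|\boldsymbol\varphi|^2\,d\rho\le\zeta^2.$$
Take independent standard Gaussians $\mathbf z\in\mathbb R^n$ and $\xi_j\in\mathbb R$. Set
$$K(f)=|\boldsymbol\varphi(f)|\big(\mathbf e_j^\top\mathbf z+\sqrt{M/n}\,\xi_j\big)\psi\qquad(f\in E_j),$$
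and $K=0$ elsewhere. With $A_{\mathbf z}=(\boldsymbol\varphi^\top\mathbf z)\psi\in V$, independence gives
$$\mathbb E\|K-A_{\mathbf z}\|^2\le n\zeta^2+M,\qquad\mathbb E\|\Pi_VK-A_{\mathbf z}\|^2\le(n+M)\zeta^2.$$
For small $\zeta$, Markov's inequality shows that, with probability at least $0.985$,
$$\epsilon_V(K)^2\le200M,\qquad\|\Pi_VK-A_{\mathbf z}\|^2\le n/80.\tag{A.7}$$

Each visited cell reveals one noisy linear measurement of $\mathbf z$. Given the data and the algorithm's randomness, $\mathbf z$ is therefore Gaussian with precision matrix
$$\mathbf I+\frac nM\sum_{j\text{ visited}}\mathbf e_j\mathbf e_j^\top.$$
This matrix has trace at most $2n$, so the covariance has trace at least $n/2$.

Any Gaussian vector $\mathbf y$, centered or not, satisfies $\mathbb E|\mathbf y|^4\le3(\mathbb E|\mathbf y|^2)^2$. By the Paley–Zygmund inequality, $\|\tilde K-A_{\mathbf z}\|^2\ge n/20$ with probability at least $0.9^2/3=0.27$. With probability greater than $1/4$, this event and (A.7) both hold, and then $\|\tilde K-\Pi_VK\|^2\ge n/80$. Hence $\mathcal E\ge n/(16000M)$.

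*Part 3.* Split $\mathcal X$ into cells of equal measure, indexed by $(j,x)\in[b]\times\mathbb F_2^\ell$. Choose orthonormal vectors $\psi_z\in\mathcal Y$ for $z\in\mathbb F_2^\ell\setminus\{0\}$. Let $\Phi_{j,z}$ equal $\sqrt{2b}\,\psi_z$ on the cells $(j,x)$ with $x\cdot z=1$, and $0$ elsewhere. These $N=b(2^\ell-1)$ operators are orthonormal. Their span has $d=2b(1-2^{-\ell})$, and so $N_*\le4b\ell$.

If $M<b\ell$, some index $j$ receives fewer than $\ell$ inputs. Some $z\ne0$ is orthogonal to all of their labels $x$, so $\Phi_{j,z}$ vanishes at every input. Now let $K$ be a standard Gaussian element of $V$. Given the data and the algorithm's randomness, $K$ has a nondegenerate Gaussian component in that direction, so $\Pr\{\tilde K=K\}=0$. Since $\epsilon_V(K)=0$, no finite $\mathcal E$ satisfies (2.1). ∎
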